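# A Sampling Theorem for Clinical Data

Claude

*Autonomous unpublished manuscript*

### How often a patient must be tested for physiology to be separated from the care process

## Abstract

**Background.** Clinicians decide when to measure a patient, often because of signs that are never recorded. Shahin et al. showed that a cross-sectional electronic health record (EHR) cannot in general separate this care process from physiology. We ask what a longitudinal record allows when no model is imposed on the clinician.

**Methods.** Physiology is a hidden Markov process, measured by an unknown noisy assay that may be a single binary flag. The clinician may see the true state and the whole past, and may order tests by any rule that does not use the future. The expected wait for the next test, given the record, is at most $w$.

**Results.** If physiology changes state at rate at most $\Lambda$, on an arbitrary state space, the worst-case width of the identified set for a routine-measurement mean is $\exp(-\Theta(1/(\Lambda w)))$. Explicit weights attain this order. For finite state spaces, exact identification has a critical testing rate. Let $S$ bound the sum of the exit rates of all states. If $wS\le 1/12$ and different states have different result distributions, the record identifies the case mix, dynamics, assay, outcome mechanism and state-dependent ordering rates. It therefore identifies biological invariance across sites. If $wS>1$, a clinician can turn the record of a weak assay into pure noise, and invariance is not identified. Under a positivity condition, exact identification at a finite testing rate extends to treatments chosen from the hidden state.

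**Conclusions.** In this model class, testing frequency sets the boundary between what can and cannot be learned about physiology. Above the critical rate, neither routine testing nor intervention on ordering is needed.

## 1 Introduction

A clinician who sees a patient deteriorate orders a test sooner. An abnormal result prompts another test, and hospitals differ in both habits. The timing of tests therefore carries information about the patient [2], and recorded values are a selected sample of physiology.

Shahin et al. [1] asked whether any analysis of observational data can undo this selection. In a cross-sectional model they showed that neither the analyte's distribution among untested patients nor the invariance of the outcome mechanism across sites is identified. Their positive results need an exact summary of physiology or two tests of a binary state, with ordering that is routine or depends only on physiology and site. They list three matters as outside their results: longitudinal records, partial identification, and treatment triggered by testing.

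This paper addresses all three. Put $\rho=1/(\Lambda w)$, roughly the number of tests per physiological event. Using the next result in place of a routine measurement incurs a bias of order $1/\rho$, and one might expect an unrestricted clinician to make that bias unavoidable. We show that the unavoidable part is exponentially small in $\rho$, with a matching lower bound up to the constant in the exponent (Theorem 2). For finite state spaces it is exactly zero above a critical testing rate, which we locate within a factor of 12 (Theorem 3). Biological invariance is then identified (Corollary 1), and routine-measurement means can be estimated at nearly the parametric rate (Corollary 2). Theorem 4 allows treatment decisions to be confounded by the hidden state.

The source of identification is that a clinician cannot see the future. A weight placed on the patient's present state can therefore be spread over later times with a controlled change in expectation, whatever rule chose the present moment. Repeating this operation moves all the weight onto the times at which tests happened (Theorem 1). If foresight is allowed, the width of order $1/\rho$ returns (Proposition 1).

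## 2 Background and related work

**Informative observation times.** Standard multistate analysis needs independence conditions on visits, which symptom-driven visits violate [3, 4]. Inverse-intensity weighting assumes that recorded history explains visiting [5]. When it does not, the usual options are a joint model of disease and visits, such as a Markov-modulated Poisson process [6], or a sensitivity parameter [7]. Work on treatment effects with intermittently measured confounders also restricts the treatment or monitoring mechanism [8, 9].

**Sampling at stopping times.** Wald's identities [10] hold under very general stopping rules, and Rost [11] characterized the laws obtainable by stopping a given Markov process. Duffie and Glynn [12] estimate Markov processes sampled at a modeled state-dependent intensity. Li et al. [13] allow endogenous times in the limit of vanishing gaps. Bonhomme, Dano and Graham [14] study identified sets in panel models with unrestricted feedback that depends on latent heterogeneity, which is close in spirit to our treatment of care.

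**Relation to known techniques.** Several ideas come from control and signal processing. Irregular sampling can be handled by a small-gain argument [15], and the unstable poles of a system jointly determine how good a channel must be to stabilize it [16, 17]. Sigma-delta quantization achieves exponential accuracy by raising the order of a causal filter with the oversampling ratio [18]. Lemma 2 is a form of Hardy's inequality. The polynomial comparisons in Theorem 4 are standard for finite mixtures [19].

**The gap.** We know of no earlier result that identifies a hidden process, through an unknown lossy assay and at a finite testing rate, for every non-anticipating ordering rule. Nor do we know of one that determines the order of the identified set's width in this setting.

## 3 Formal framework

### 3.1 Variables and data-generating process

The filtration $(\mathcal F_t)$ contains everything that has happened by time $t$, recorded or not. Physiology $X_t$, the longitudinal counterpart of $Z^\star$ in [1], is progressively measurable with values in an arbitrary measurable space. Its initial law is the case mix.

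Tests occur at times $0<\tau_1<\tau_2<\cdots$ tending to infinity, with results $V_j$. The *record* is $(\tau_j,V_j)_{j\ge1}$, and $\mathcal G_t\subseteq\mathcal F_t$ is its natural filtration. A *record time* is a finite stopping time of $(\mathcal G_t)$, viewed as a function of the record. We write $\tau(t)$ for the first test strictly after $t$, and $\tau_0=0$.

Death can be included as an absorbing state with its own result, "dead". The death notice counts as a test, and we pad the record with copies of it at intervals $w$. The outcome mechanism is then part of the dynamics of $X$.

### 3.2 Assumptions

**Table 1.** The assumptions.

| Assumption | Statement | Property of the record's law alone? |
|---|---|---|
| A1 No foresight | For a measurable Markov semigroup $(P_t)$, $E[f(X_{\sigma+t})\mid\mathcal F_\sigma]=P_tf(X_\sigma)$ for all bounded $f$ and finite $\mathcal F$-stopping times $\sigma$ | No |
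| A2 Independent assay error | Given $\mathcal G_{\tau_j-}$ and $X_{\tau_j}$, the result $V_j$ has law $K(X_{\tau_j},\cdot)$ | No |
| A3 Bounded expected wait | $E[\tau(\sigma)-\sigma\mid\mathcal G_\sigma]\le w$ for every record time $\sigma$ | Yes |

Nothing else is assumed about care. Ordering may depend on the path of $X$ so far, on earlier results, on the site and on private information. It need not have an intensity, and gaps need not be bounded.

We write $Lf=f_1$ when $f$ and $f_1$ are bounded and $P_tf-f=\int_0^tP_sf_1\,ds$. The assay $K$ is *separating* if its rows are distinct. A binary flag can separate any finite number of states.

### 3.3 What is to be identified

**Definition 1 (model classes).** The class $\mathcal M(\Lambda,w)$ consists of models satisfying A1–A3 in which $X$ is a jump process, on any state space, with exit rates at most $\Lambda$. Thus $\|Lf\|_\infty\le2\Lambda\|f\|_\infty$. The class $\mathcal M_{\rm fin}(S,w)$ consists of models satisfying A1–A3 with any finite number of states and *total rate* $-\operatorname{tr}L\le S$.

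**Definition 2 (observational equivalence).** We write $M\sim M'$ if the two records have the same law. A quantity is identified over a class if equivalent members agree on it.

**Definition 3 (routine-measurement means).** A *protocol* of length $r$ consists of times $0\le t_1\le\dots\le t_r$ and functions $g_i$ of a result with $|g_i|\le1$. Put $\kappa_i=Kg_i$ and
$$
\mu_\sigma=E\Big[\prod_{i=1}^r\kappa_i(X_{\sigma+t_i})\,\Big|\,\mathcal G_\sigma\Big].
$$
For $\rho=1/(\Lambda w)$, let $D_r(\rho)$ be the supremum of $|\mu_0(M)-\mu_0(M')|$ over protocols of length $r$ and equivalent pairs in $\mathcal M(\Lambda,w)$. Rescaling time shows that it depends on $\Lambda$ and $w$ only through $\rho$.

These means determine the joint law of results and survival that would be seen if every patient were tested on a fixed schedule, with replicates allowed. In particular they determine the distribution of results among untested patients.

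For a finite state space, the *ordering rate* in state $x$ is the rate at which a patient with a given record and true state $x$ is tested. Formally it is the density, when one exists, of the first of the following measures with respect to the second, on the predictable $\sigma$-field of the record:
$$
F\mapsto E\sum_j\mathbf 1_F(\tau_j)\mathbf 1\{X_{\tau_j}=x\},\qquad
F\mapsto E\int_0^\infty\mathbf 1_F(t)\mathbf 1\{X_t=x\}\,dt. \tag{1}
$$

## 4 Results

### 4.1 A sampling formula for times chosen by a clinician

Fix $\alpha>0$ and a nonempty list $z_1,\dots,z_N$ of complex numbers, closed under conjugation, with $\operatorname{Re}z_i\ge0$. Put $p_i=\bar z_i+2\alpha$ and
$$
B(s)=\prod_{i=1}^N\frac{s-z_i}{s+p_i},\qquad \beta=2\sum_{i=1}^N(|z_i|+\alpha).
$$
Let $k$ and $\psi$ be the real exponential polynomials on $[0,\infty)$ with Laplace transforms $1-B(s)$ and $1/(sB(s))$. Define weights recursively by
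$$
c_j=\psi(\tau_j)-1-\sum_{1\le i<j}c_i\,\psi(\tau_j-\tau_i). \tag{2}
$$
The weight $c_j$ depends only on $\tau_1,\dots,\tau_j$. We will show that $\sum_jc_jg(V_j)$ reproduces a routine measurement at time zero, with an error governed by the operator
$$
Rf=f-\int_0^\infty k(t)P_tf\,dt .
$$

Longer protocols use the formula repeatedly. For a record time $\sigma$, let $c_j^\sigma$ be the weights computed from the tests strictly after $\sigma$, with time measured from $\sigma$. Earlier tests get weight zero. Put $s_i=t_i-t_{i-1}$ with $t_0=0$, fix $H\in(0,\infty]$, and define
$$
\xi^{r+1}_\sigma=1,\qquad
\xi^i_\sigma=\sum_{j:\ \tau_j\le\sigma+s_i+H}c_j^{\sigma+s_i}\,g_i(V_j)\,\xi^{i+1}_{\tau_j}. \tag{3}
$$
The statistic $\xi^1_\sigma$ uses the record up to time $\sigma+t_r+rH$. Finally put $f_{r+1}=1$, $h_i=\kappa_if_{i+1}$ and $f_i=P_{s_i}h_i$. Then $\|h_i\|_\infty\le1$, and A1 gives $\mu_\sigma=E[f_1(X_\sigma)\mid\mathcal G_\sigma]$.

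**Theorem 1 (sampling formula).** *Assume A1–A3 and $2w(\alpha+\beta)<1$. Put*
$$
q=\frac{2w\beta}{1-2\alpha w}<1,\qquad A=\frac{\sqrt{\beta/(2\alpha)}}{1-q}.
$$
*For every protocol and record time $\sigma$, the sums in (3) converge absolutely almost surely, $E[(\xi^1_\sigma)^2\mid\mathcal G_\sigma]\le A^{2r}$, and*
$$
\big|E[\xi^1_\sigma\mid\mathcal G_\sigma]-\mu_\sigma\big|\le3\sum_{i=1}^rA^i\big(\|Rh_i\|_\infty+e^{-\alpha H}\big). \tag{4}
$$

The proof uses two lemmas. Write $G_p=\int_0^\infty e^{-pt}P_t\,dt$, so that $\|G_{p_i}\|\le1/(2\alpha)$ in the supremum norm.

**Lemma 1 (the kernel).** *(i) On the line $\operatorname{Re}s=-\alpha$ we have $|s(1-B(s))|\le\beta$. Also $\int_0^\infty e^{2\alpha t}k(t)^2dt\le\beta$.*

*(ii) For $f$ in the domain of $L^N$,*
$$
Rf=(-1)^N\prod_iG_{p_i}\prod_i(L+z_i)f. \tag{5}
$$

*Proof.* (i) Each factor $b_i(s)=(s-z_i)/(s+p_i)$ has modulus one on the line, and $s(1-b_i)=z_i+p_ib_i$. Hence
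$$
|s(1-B)|\le\sum_i|s(1-b_i)|\le\sum_i(|z_i|+|p_i|)\le\beta .
$$
On the same line, $|1-B|^2=2\operatorname{Re}(1-B)$, which is the Fourier transform of $e^{\alpha|t|}k(|t|)$. Plancherel's theorem and Fourier inversion give
$$
\int_0^\infty e^{2\alpha t}k^2\,dt=k(0)=\sum_i(z_i+p_i)\le\beta .
$$

(ii) The measure $\delta_0-k\,dt$ is the convolution of the measures $\delta_0-(z_i+p_i)e^{-p_it}dt$. So $R=\prod_i(I-(z_i+p_i)G_{p_i})$, with commuting factors. Now use $pG_pf-f=G_pLf$. ∎

For a $\mathcal G$-progressive process $u$, put $\|u\|^2=E\int_0^\infty e^{2\alpha t}u_t^2\,dt$. Let $Ju$ be the weight accumulated since the last test:
$$
(Ju)_t=\int_{\tau_{j-1}}^tu_s\,ds\qquad(\tau_{j-1}\le t<\tau_j).
$$

**Lemma 2 (waiting-time inequality).** *Under A3, if $2\alpha w<1$, then $\|Ju\|\le\dfrac{2w}{1-2\alpha w}\|u\|$.*

*Proof.* Assume $\|u\|<\infty$ and put $y_t=e^{\alpha t}(Ju)_t$. On each gap, $y$ starts at zero and satisfies $y'=\alpha y+e^{\alpha t}u$. Fix finite $C,T>0$. Integration by parts on each gap gives
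$$
\int_0^T\min(y_t^2,C^2)\,dt=\int_0^T\big(\min(\tau(t),T)-t\big)\,2y_ty_t'\,\mathbf 1\{|y_t|<C\}\,dt .
$$
Let $I<\infty$ be the expectation of the left side. Both $y_t$ and $y'_t$ are $\mathcal G_t$-measurable. Hence A3 and the Cauchy–Schwarz inequality give $I\le2w(\alpha I+\sqrt I\,\|u\|)$. Rearrange and let $C,T\to\infty$. ∎

*Proof of Theorem 1.* Steps 1–3 are written at time zero. They use only A1 and A3, which persist when we move the origin to a record time $\sigma$ and condition on an event of $\mathcal G_\sigma$. Their conclusions therefore also hold conditionally on $\mathcal G_\sigma$.

*Step 1: the weights come from a contraction.* The Stieltjes measure of $Ju$ is
$$
dJu=u_t\,dt-\sum_j\Big(\int_{\tau_{j-1}}^{\tau_j}u\Big)\delta_{\tau_j}.
$$
Define the progressive process $\mathcal Tu=k*dJu$. Integration by parts gives $\mathcal Tu=k(0)Ju+k'*Ju$. This operation on $Ju$ has Laplace multiplier $s(1-B(s))$. Plancherel's theorem, applied path by path, and the two lemmas give
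$$
\|\mathcal Tu\|\le\beta\|Ju\|\le q\|u\|.
$$
So there is a progressive $U$ with $U=k+\mathcal TU$ and $\|U\|\le\sqrt\beta/(1-q)=\sqrt{2\alpha}\,A$.

Put $c_j=\int_{\tau_{j-1}}^{\tau_j}U$. The fixed-point equation can be rewritten as
$$
(\delta_0-k\,dt)*(\delta_0+dJU)=\delta_0-\sum_jc_j\delta_{\tau_j}. \tag{6}
$$
Convolve both sides with $\psi$. Since $\psi*(\delta_0-k\,dt)=1$, we get
$$
1+(JU)_t=\psi(t)-\sum_{j\ge1:\ \tau_j\le t}c_j\psi(t-\tau_j).
$$
At a test time $JU$ vanishes, and $\psi(0)=1$. These $c_j$ are therefore the weights of (2). By Cauchy–Schwarz,
$$
E\sum_j|c_j|\le E\int_0^\infty|U_t|\,dt\le A,\qquad E\int|dJU|\le2A. \tag{7}
$$

*Step 2: the formula at one time.* Let $f$ be bounded. By A1, at every finite stopping time $\sigma$,
$$
E\Big[\int_0^\infty k(t)f(X_{\sigma+t})\,dt\,\Big|\,\mathcal F_\sigma\Big]=(f-Rf)(X_\sigma).
$$
The density of $dJU$ at $t$ is $\mathcal F_t$-measurable, and its atom at $\tau_j$ is $\mathcal F_{\tau_j}$-measurable. Multiply $U=k+k*dJU$ by $f(X_t)$, integrate, and take expectations. Fubini's theorem applies by (7) and gives
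$$
E\int f(X_t)U_t\,dt=E(f-Rf)(X_0)+E\int(f-Rf)(X_t)\,dJU_t .
$$
Now $\int f(X_t)\,dJU_t=\int f(X_t)U_t\,dt-\sum_jc_jf(X_{\tau_j})$, so the integrals of $f(X_t)U_t$ cancel. Since $A\ge1$,
$$
\Big|E\sum_jc_jf(X_{\tau_j})-Ef(X_0)\Big|\le(1+2A)\|Rf\|_\infty\le3A\|Rf\|_\infty. \tag{8}
$$

*Step 3: finite follow-up.* For $H<\infty$,
$$
\sum_{\tau_j>H}|c_j|\le|(JU)_H|+\int_H^\infty|U_t|\,dt .
$$
The integral has mean at most $Ae^{-\alpha H}$. For $y_t=e^{\alpha t}(JU)_t$ we have $y_H^2\le2\int_0^H|yy'|$. Also $\|JU\|\le(q/\beta)\|U\|\le\|U\|/(2\alpha)$. Therefore
$$
Ey_H^2\le2\|JU\|\big(\alpha\|JU\|+\|U\|\big)\le3A^2,
$$
and so
$$
E\sum_{\tau_j>H}|c_j|\le3Ae^{-\alpha H}. \tag{9}
$$

*Step 4: induction over the protocol.* We induct downward on $i$, for all record times at once. Measure time from $\sigma+s_i$ and sum over the gaps after that origin. Cauchy–Schwarz bounds the square of the sum of absolute values in (3) by
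$$
\frac1{2\alpha}\sum_j(\xi^{i+1}_{\tau_j})^2\int_{\tau_{j-1}}^{\tau_j}e^{2\alpha t}U_t^2\,dt .
$$
Conditioning the $j$th term on $\mathcal G_{\tau_j}$ shows that each level multiplies the second-moment bound by $A^2$. This also proves absolute convergence.

Let $\varepsilon_i$ bound $|E[\xi^i_\sigma-f_i(X_\sigma)\mid\mathcal G_\sigma]|$, with $\varepsilon_{r+1}=0$. In the conditional mean of (3), make three changes.

1. Replace $\xi^{i+1}_{\tau_j}$ by $f_{i+1}(X_{\tau_j})$. Its coefficient is $\mathcal G_{\tau_j}$-measurable, so this costs at most $A\varepsilon_{i+1}$.
2. Replace $g_i(V_j)$ by $\kappa_i(X_{\tau_j})$. This costs nothing by A2, because for $F\in\mathcal G_\sigma$ the truncated weight times $\mathbf 1_F$ is $\mathcal G_{\tau_j-}$-measurable.
3. Remove the truncation. By (9), this costs at most $3Ae^{-\alpha H}$.

What remains is $\sum_jc_j^{\sigma+s_i}h_i(X_{\tau_j})$. By (8) and A1, its conditional mean is within $3A\|Rh_i\|_\infty$ of that of $f_i(X_\sigma)$. We may thus take $\varepsilon_i=A\varepsilon_{i+1}+3A(\|Rh_i\|_\infty+e^{-\alpha H})$, which yields (4). ∎

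From now on $H=\infty$ unless stated otherwise.

### 4.2 A clinician who tests too seldom can erase physiology

The lower bounds in Theorems 2 and 3 come from one construction. Let $L$ be an irreducible generator on $n\ge2$ states, with stationary row vector $\pi$ and total rate $S$. Let $b$ be a function of the state with $\pi b=0$ and $|b|\le1$. Let $\mathcal Z$ be the space of row vectors with zero sum. Suppose that, for some $\alpha>0$,
$$
|m|_*^2=\int_0^\infty e^{2\alpha t}(mP_tb)^2\,dt
$$
is finite and positive for every nonzero $m\in\mathcal Z$. Choose constants such that, on $\mathcal Z$,
$$
|m(x)|\le C_1\pi(x)|m|_*\ \text{ for all }x,\qquad |m|_*\le C_2\|m\|_1 .
$$
Necessarily $C_1C_2\ge1$.

**Lemma 3 (concealing construction).** *Let $0<\lambda\le S-\alpha(n-1)$ and $0<\eta\le\min(1,\alpha/\lambda)$. Put $\delta=1/(2C_1)$ and $\varepsilon=\eta\delta/C_2$. Use the assay*
$$
K(x,v)=\tfrac12\big(1+v\varepsilon b(x)\big),\qquad v=\pm1 .
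$$
*For every initial law $\pi+m_0$ with $|m_0|_*\le\delta$, there is a care process satisfying A1–A3 with $w=1/\lambda$ whose record is a Poisson process of rate $\lambda$ marked by independent fair signs. Its ordering rates lie in $[\lambda/3,3\lambda]$.*

*Proof.* Integration by parts gives
$$
2\langle m,mL\rangle_*=-2\alpha|m|_*^2-(mb)^2. \tag{10}
$$
Let $b^\sharp\in\mathcal Z$ represent the functional $m\mapsto mb$, and put $\gamma=|b^\sharp|_*^2$. The trace of $L$ on $\mathcal Z$ is $-S$. Summing (10) over an orthonormal basis gives $\gamma=2S-2\alpha(n-1)\ge2\lambda$. Define the damped orthogonal projection
$$
Q(m)=(1-\eta)\big(m-(mb)\,b^\sharp/\gamma\big).
$$
Then $Q(m)b=0$ and $|Q(m)|_*\le(1-\eta)|m|_*$.

The clinician maintains a vector $m_t$, started at $m_0$. Between tests it solves
$$
m'=mL+\lambda\big(m-Q(m)\big).
$$
At a test with result $v$ it jumps to $Q(m)+v\varepsilon\,(\pi+Q(m))\circ b$, where $\circ$ is the entrywise product.

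The ball $\{m\in\mathcal Z:|m|_*\le\delta\}$ is invariant. Between tests, (10) gives
$$
\frac d{dt}|m|_*^2=2(\lambda\eta-\alpha)|m|_*^2-\Big(1-\frac{2\lambda(1-\eta)}\gamma\Big)(mb)^2\le0 .
$$
On the ball, $\pi+m$ and $\pi+Q(m)$ are probability vectors lying entrywise between $\pi/2$ and $3\pi/2$. So $(\pi+Q(m))\circ b$ has zero sum and $\ell^1$ norm at most one. After a jump, the norm is at most $(1-\eta)\delta+\varepsilon C_2=\delta$.

Let $X$ evolve autonomously. When it is in state $x$, order a test at rate
$$
\lambda_t(x)=\lambda\,\frac{(\pi+Q(m_{t-}))(x)}{(\pi+m_{t-})(x)}\in[\lambda/3,3\lambda].
$$
Thinning an independent Poisson process and drawing fresh assay errors realizes this rule with A1 and A2 in force.

Suppose that at $s=\tau_j$ the conditional law of $X_s$ given the record is $\pi+m_s$, as it is for $j=0$. Let $\omega_t(x)$ be the conditional probability that $X_t=x$ and no test occurs in $(s,t]$. It solves $\omega'=\omega L-\omega\circ\lambda_t$. Substitution shows that the solution is $\omega_t=e^{-\lambda(t-s)}(\pi+m_t)$. The joint density of the next test time, state and result is therefore
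$$
\lambda e^{-\lambda(t-s)}\,(\pi+Q(m_{t-}))(x)\,\tfrac12\big(1+v\varepsilon b(x)\big).
$$
Summing over $x$ gives $\frac12\lambda e^{-\lambda(t-s)}$, whatever the earlier record was. Dividing by this sum shows that the new conditional law is $\pi+m_t$, with $m_t$ given by the jump rule. Induction on $j$ completes the proof. ∎

### 4.3 What cannot be identified is exponentially small

**Theorem 2 (width of the identified set).** *For all $\rho\ge1$ and $r\ge1$,*
$$
e^{-18\rho}\ \le\ D_r(\rho)\ \le\ 18\,\rho^{r/2}e^{-\rho/22}. \tag{11}
$$
*For each protocol, a single statistic has bias at most $9\rho^{r/2}e^{-\rho/22}$ and second moment at most $\rho^r$ throughout $\mathcal M(\Lambda,w)$. The lower bound already holds for finite state spaces, a binary assay, and ordering rates within a factor of three of $1/w$.*

*Proof. Upper bound.* In Theorem 1 take $z_1=\dots=z_N=0$ and $\alpha=1/(8Nw)$. Then $\beta=1/(4w)$, $q\le2/3$, $A\le3\sqrt N$, and
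$$
\psi(t)=\sum_{i=0}^N\binom Ni\frac1{i!}\Big(\frac t{4Nw}\Big)^i. \tag{12}
$$
By (5),
$$
\|Rh_i\|_\infty\le(4Nw)^N\|L^Nh_i\|_\infty\le(8N/\rho)^N. \tag{13}
$$
For $\rho\ge22$ choose $N=\lfloor\rho/(8e)\rfloor\ge1$. Then (13) is at most $e^{1-\rho/22}$, and $A^2\le\rho/2$. By (4), the bias is at most
$$
3e\,r\,2^{-r/2}\rho^{r/2}e^{-\rho/22}\le9\rho^{r/2}e^{-\rho/22}.
$$
For $\rho<22$ the zero statistic meets this bound. A statistic has the same mean in equivalent models, so $D_r$ is at most twice the bias bound.

*Lower bound.* It suffices to treat $r=1$, since further $g_i$ can be constant. Rescale time so that $\Lambda=2$, and put $\lambda=1/w=2\rho$ and $d=\lceil4\rho\rceil$. On $\{0,\dots,d\}$, let each $x\ge1$ move to $x-1$ at rate one. Let every state also be replaced by a uniform draw at rate one. Exit rates are at most two, the total rate is $2d$, and stationarity gives $\pi(x)\ge1/(2d+2)$.

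Take $b=\mathbf 1_{\{1\}}-\pi(1)$ and $\alpha=3/2$. For $m\in\mathcal Z$ and $x\ge1$ we have $(mL)(x)=m(x+1)-2m(x)$, where $m(d+1)=0$. Hence
$$
mP_tb=e^{-2t}\phi_m(t),\qquad \phi_m(t)=\sum_{j=0}^{d-1}m(j+1)\frac{t^j}{j!},\qquad |m|_*^2=\int_0^\infty e^{-t}\phi_m(t)^2\,dt .
$$
Expand $\phi_m$ in the orthonormal Laguerre polynomials $\sum_j\binom ij(-t)^j/j!$, $i<d$. Each coefficient is at most $|m|_*$ in absolute value, so $\sum_{x\ge1}|m(x)|\le2^d|m|_*$. This also bounds $|m(0)|$. In the other direction, $t^j/j!$ has squared norm $\binom{2j}j\le4^j$. We may therefore take
$$
C_1=(d+1)2^{d+1},\qquad C_2=2^{d-1}.
$$

Lemma 3 applies with $\eta=3/d$, because $\lambda\le d/2=2d-\alpha d$ and $d\ge4$. The two choices $m_0=\pm\delta(\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}})$ have norm $\delta$ and give the same record law. For $g(v)=v$ and $t_1=0$, their routine-measurement means differ by
$$
2\varepsilon\delta=\frac3{4d(d+1)^2\,8^d}\ge32^{-d}\ge e^{-18\rho},
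$$
where we used $4\le d\le5\rho$. ∎

The weights given by (2) and (12) use no knowledge of the state space, dynamics, assay or ordering rule. They also apply beyond jump processes. Under A1–A3 alone, for $r=1$ and $\kappa_1$ in the domain of $L^N$, the first inequality in (13) gives
$$
|\text{bias}|\le9\sqrt N\,(4Nw)^N\|L^N\kappa_1\|_\infty. \tag{14}
$$
For a smooth diffusion on a closed manifold and smooth $\kappa_1$, the selection bias can thus be made $O(w^N)$ for every $N$.

The gain over first order depends on the clinician's lack of foresight.

**Proposition 1 (foresight restores first-order ambiguity).** *If A1 is weakened to require only that $X$ be Markov in its own filtration, then $D_1(\rho)\ge1/(2\rho+1)$, even with two states and an exact assay.*

*Proof.* Let $T$ be exponential with rate $\Lambda$. Take an independent Poisson process of rate $1/w$ on the real line, and test at its positive points. The distance $G$ from $T$ back to the preceding point is exponential with mean $w$ and independent of $T$. The processes $\mathbf 1\{t<T\}$ and $\mathbf 1\{t<T-G/2\}$ agree at every test. For $t\ge0$,
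$$
P(T-G/2>t)=e^{-\Lambda t}\,\frac{2\rho}{2\rho+1}.
$$
So both processes are Markov with the same generator, and their initial means differ by $1/(2\rho+1)$. ∎

### 4.4 Above a critical testing rate, identification is exact

**Theorem 3 (critical testing rate).**

*(i) Let $wS\le1/12$ and let $M\sim M'$ belong to $\mathcal M_{\rm fin}(S,w)$. They agree on $\mu_\sigma$ for every protocol and record time. Suppose also that, in each model, the assay is separating and every state is visited with positive probability. After a relabeling, the two models then have the same states, case mix, generator, assay and ordering rates, and the same conditional law of $X_\sigma$ given $\mathcal G_\sigma$.*

*(ii) Let $L$ be any irreducible finite generator with distinct eigenvalues and total rate $S$, and let $wS>1$. Some model in $\mathcal M_{\rm fin}(S,w)$ with generator $L$ and a separating binary assay is observationally equivalent to a model with one state.*

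*Proof.* (i) Let $z_1,\dots,z_N$ list the negatives of the eigenvalues of both $L$ and $L'$, with multiplicity. Their real parts are nonnegative. By Weyl's inequality [20], the sum of the moduli of a matrix's eigenvalues is at most the sum of its singular values. By the triangle inequality for the nuclear norm, that sum is at most the sum of the Euclidean norms of the rows. A generator row has norm at most $\sqrt2$ times its exit rate. Hence $\sum_i|z_i|\le2\sqrt2\,S$, and
$$
\lim_{\alpha\downarrow0}2w(\alpha+\beta)\le8\sqrt2\,wS<1 .
$$
So Theorem 1 applies for small $\alpha$. By (5) and the Cayley–Hamilton theorem, $R=0$ in both models. In both, $\mu_\sigma$ is therefore the conditional mean of the same statistic $\xi^1_\sigma$. This proves the first assertion.

The rows of $K$ and $K'$ together form a finite set of probability measures. Choose $g$ with $|g|\le1$ whose means under distinct members of this set are distinct. Such a $g$ exists because a real vector space is not a finite union of proper subspaces. By Lagrange interpolation, the indicator that $K(X_t,\cdot)$ equals a given member is a polynomial in $Kg(X_t)$. The same polynomial works in $M'$.

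Protocols may repeat times. So the finite-dimensional laws of $K(X_{\sigma+t},\cdot)$ and $K'(X'_{\sigma+t},\cdot)$, $t\ge0$, agree conditionally on $\mathcal G_\sigma$. Under the additional hypotheses, matching states with equal assay rows is then a bijection that preserves the initial law, the transition matrices and the conditional law of $X_\sigma$. That conditional law, at test times and at deterministic times, determines both measures in (1).

(ii) Let $L$ have $n$ states. On $\{b:\pi b=0\}$ it has distinct eigenvalues, so its cyclic vectors are dense and open. So are the vectors with distinct entries. Choose $b$ with both properties and $|b|\le1$. Choose $\alpha>0$ smaller than the spectral gap and small enough that $1/w\le S-\alpha(n-1)$.

Then $|m|_*$ is finite. If it vanishes, $m$ annihilates the constants and every $L^jb$, so $m=0$. Lemma 3 gives a record of Poisson times and fair signs, which a one-state model also produces. ∎

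The critical quantity is the *sum* of the exit rates, which can be far larger than the rate at which any one patient changes state. This reconciles Theorems 2 and 3. At a fixed $\Lambda$, concealment needs on the order of $\rho$ hidden states, and what they can conceal is exponentially small.

The first assertion of (i) uses only that a suitable polynomial annihilates both generators. It therefore also holds when each patient has an additional time-constant trait, in an arbitrary space, that affects the initial state, the assay and the care process but not the transition rates.

We now return to the question of [1]. Consider two or more sites, each described by a model in $\mathcal M_{\rm fin}(S,w)$. They share an unknown state space and an unknown separating assay, and every state is visited with positive probability at every site. Case mix, generator and care process may all differ. Let $Y$ indicate death by a fixed positive horizon. Biological invariance, Assumption 4 of [1], says that the law of $Y$ given $X_0$ does not depend on the site.

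**Corollary 1 (biological invariance).** *If $wS\le1/12$, every site's outcome mechanism is identified up to one common relabeling. Hence biological invariance, the size of any violation, and equality of the sites' generators are identified. If $wS>1$, neither biological invariance nor equality of generators is identified.*

*Proof.* Apply Theorem 3(i) at each site. The relabeling matches rows of the common assay, so it is the same at all sites.

For the converse, take an irreducible two-state chain with total rate in $(1/w,S)$ and conceal it as in Theorem 3(ii). Both values of $b$ are nonzero. Add an isolated state with fair-coin results, tested at rate $1/w$. Start half of the patients in the chain and half in the isolated state. Give the two groups constant death rates $d_1\ne d_2$, small enough that the total rate is at most $S$ under either assignment.

The record is Poisson noise stopped at an independent death time, whose law is an equal mixture of two exponentials. Exchanging $d_1$ and $d_2$ leaves this law unchanged. Using one assignment everywhere satisfies invariance, and exchanging it at one site violates invariance. ∎

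The weights in the proof of Theorem 3 depend on unknown eigenvalues. They can be chosen from the data.

**Corollary 2 (estimation).** *Fix a protocol, an integer $n$, and $S,w$ with $wS\le1/12$. From $\ell\ge2$ independent records, $\mu_0$ can be estimated with error at most $C\sqrt{\log\ell/\ell}$ with probability at least $1-1/\ell$. The constant $C$ is uniform over all models in $\mathcal M_{\rm fin}(S,w)$ with at most $n$ states.*

*Proof.* Pad the state space to $n$ states with unvisited absorbing states. Take an $\ell^{-1/2}$-net $\{L_i\}$, of size polynomial in $\ell$, among generators of total rate at most $S$. One value of $\alpha$ satisfies Theorem 1, with uniformly bounded $A$, for the eigenvalues of every pair $(L_i,L_j)$.

Let $\hat\mu_{ij}=\hat\mu_{ji}$ be the median-of-means estimate of the mean of the resulting statistic. For variance $v$ and failure probability $p$, its error is $O(\sqrt{v\log(1/p)/\ell})$, provided $\ell\ge\lceil8\log(1/p)\rceil$ [21]. Smaller $\ell$ are covered by enlarging $C$.

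Let $L_{i^*}$ be nearest to the true generator $L$. The characteristic polynomial of $L_{i^*}$, evaluated at $L$, is $O(\ell^{-1/2})$. By (4), (5) and a union bound, with probability at least $1-1/\ell$ every $\hat\mu_{i^*j}$ is within $\epsilon=C'\sqrt{\log\ell/\ell}$ of $\mu_0$.

Select the row $i$ whose entries $\hat\mu_{ij}$ have the smallest range, and report $\hat\mu_{ii}$. That row has range at most $2\epsilon$ and contains $\hat\mu_{ii^*}$. The error is therefore at most $3\epsilon$. ∎

### 4.5 A worked instance

As in [1], let a binary flag be positive with probability $0.9$ in sepsis and $0.1$ otherwise. Well patients become septic, irreversibly, at rate $\Lambda=1$. They are tested at the times of a Poisson process of rate $\lambda=100$. From onset the clinician may do anything consistent with A3 for $w=1/100$, including testing immediately.

The target is the fraction $\theta$ of patients who are well at time zero. For $g(v)=(0.9-v)/0.8$, the function $Kg$ is the indicator of being well. Therefore
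$$
E\sum_jc_jg(V_j)=\theta\,E^0\sum_jc_je^{-\Lambda\tau_j},
$$
where $E^0$ refers to the Poisson process alone. Under that law, $c_j=(JU)_{\tau_j-}$ implies that the weights have mean measure $\lambda E^0(JU)_t\,dt$.

Let $\hat y$ be the Laplace transform of $E^0(JU)_t$. Taking means and transforms in (6) gives $B(s)(1+s\hat y(s))=1-\lambda\hat y(s)$. The relative bias is therefore
$$
1-\lambda\hat y(\Lambda)=\frac{B(\Lambda)\,(\lambda+\Lambda)}{\lambda+\Lambda B(\Lambda)}. \tag{15}
$$
For the weights (12), $B(\Lambda)=(N/(N+25))^N$.

**Table 2.** Relative downward bias in estimating $\theta$.

| Estimator | Relative bias |
|---|---|
| First available result | $9.9\times10^{-3}$ |
| Weights (12), $N=4$ | $3.7\times10^{-4}$ |
| Weights (12), $N=8$ | $1.2\times10^{-5}$ |
| Weights (12), $N=16$ | $2.9\times10^{-7}$ |
| Weights with $z_1=\Lambda$ | $0$ |

### 4.6 Treatment may also depend on the hidden state

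So far, testing has not changed physiology. Now let the record include a right-continuous treatment path $a_t$ with finitely many values. The clinician may choose it from the hidden state and the whole past. Replace A1 by the following assumption.

**A1′.** The process $X$ is right-continuous on a finite state space, and $f(X_t)-\int_0^tL_{a_s}f(X_s)\,ds$ is an $\mathcal F$-martingale for every $f$. Each generator $L_a$ has exit rates at most $\Lambda$.

A treatment's effect in a state cannot be learned if it is never given there. An *episode* of treatment $a$ consists of bounded record times $\sigma\le\zeta$ and an event $F\in\mathcal G_\sigma$ of positive probability on which $a_t=a$ throughout $[\sigma,\zeta)$.

**A4 (positivity).** For every state $x$ and treatment $a$, some episode of $a$ satisfies $E[\zeta-\sigma\mid F]\ge h$ and
$$
o(x):=\frac{E\big[\int_\sigma^\zeta\mathbf 1\{X_t=x\}\,dt\mid F\big]}{E[\zeta-\sigma\mid F]}\ge\frac23 .
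$$

The analyst need not know which episodes these are. For the death state, the padded record can cycle through the treatment labels.

**Theorem 4 (identification under confounding by the hidden state).** *For every $n$ and all $\Lambda,h,\Delta>0$ there is $w_0>0$ with the following property. Let $M$ have $n$ states and satisfy A1′, A2, A4, and A3 with $w\le w_0$. Suppose that for some $|g|\le1$ the values of $Kg$ at distinct states are at least $\Delta$ apart. Let $M'\sim M$ satisfy A1′ and A2 and have at most $n$ states. After a relabeling, the two models have the same case mix, assay, generators $L_a$, and conditional laws of $X_\sigma$ given $\mathcal G_\sigma$.*

*Proof.* Assume $\Delta\le1$. Constants $C$ depend only on $n,\Lambda,h,\Delta$. Put $\kappa=Kg$ and $\kappa'=K'g$, and let $\pi_\sigma,\pi'_\sigma$ be the conditional laws of the state. Let $d_j$ be the least almost-sure bound on $|\pi_\sigma\kappa^j-\pi'_\sigma\kappa'^j|$ that holds at all record times. Put $d=\max_{j\le2n}d_j$. Let $e$ be the least almost-sure bound on
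$$
\big|\pi_tL_{a_t}\kappa^j-\pi'_tL'_{a_t}\kappa'^j\big|,\qquad t\ge0,\quad j\le2n .
$$
Clearly $e\le4\Lambda$. We show that $d\le2nwe$ and then that $e\le Cd$.

*Step 1: moments.* Let $V$ be the result at $\tau=\tau(\sigma)$. Optional stopping and A2 give, for $j\ge1$,
$$
\pi_\sigma\kappa^j=E\Big[g(V)\,\pi_\tau\kappa^{j-1}-\int_\sigma^\tau\pi_tL_{a_t}\kappa^j\,dt\,\Big|\,\mathcal G_\sigma\Big].
$$
The primed identity holds under the same record law. Subtracting and using A3 gives $d_j\le d_{j-1}+we$. Since $d_0=0$,
$$
d\le2nwe\le8n\Lambda w. \tag{16}
$$

*Step 2: states.* Let $\phi$ be monic of degree at most $2n$, with all roots in $[-1,1]$. Its coefficients have absolute sum at most $4^n$, so
$$
|\pi_\sigma\phi(\kappa)-\pi'_\sigma\phi(\kappa')|\le4^nd. \tag{17}
$$
The same bound holds for the occupation vectors $o,o'$ of an episode, because they are the same averages of $\pi_t$ and $\pi'_t$.

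Apply it to an episode for $x$, with $\phi(z)=\prod_y(z-\kappa'(y))^2$. This gives $\frac23\phi(\kappa(x))\le4^nd$. By (16), for small $w_0$ every $\kappa(x)$ is within $\Delta/4$ of a value of $\kappa'$. So $M'$ has exactly $n$ states, which we label so that $\|\kappa-\kappa'\|_\infty\le\Delta/4$.

Put $\phi_x(z)=\prod_{y\ne x}(z-\kappa(y))(z-\kappa'(y))$. Its modulus is at least $(\Delta/2)^{2n-2}$ at $\kappa(x)$ and at $\kappa'(x)$. Applying (17) to $(z-\kappa'(x))\phi_x(z)$ and an episode for $x$ gives $|\kappa(x)-\kappa'(x)|\le Cd$. Applying it to $\phi_x$ gives
$$
\big|\pi_\sigma(x)\phi_x(\kappa(x))-\pi'_\sigma(x)\phi_x(\kappa'(x))\big|\le4^nd .
$$
Hence $\|\pi_\sigma-\pi'_\sigma\|_1\le Cd$ at every record time, and $\|o-o'\|_1\le Cd$ for every episode.

*Step 3: generators.* Over an episode of $a$, optional stopping gives
$$
E[\pi_\zeta-\pi_\sigma\mid F]=E[\zeta-\sigma\mid F]\;oL_a,
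$$
and likewise with primes. By Step 2, $\|o(L_a-L'_a)\|_1\le Cd$ for the episodes in A4.

Choose $(x,a)$ so that row $x$ of $L_a-L'_a$ has the largest $\ell^1$ norm, say $D$. For its episode, $\|o(L_a-L'_a)\|_1\ge\frac23D-\frac13D$. So $D\le Cd$. Together with Step 2, this gives $e\le Cd$.

By (16), $d\le2nCwd$, and so $d=0$ when $w_0$ is small. The generators and the conditional laws therefore agree, including the laws at time zero.

*Step 4: the assay.* By A4, for each $x$ there are a time $t$ and an event of $\mathcal G_t$ given which $X_t=x$ has probability at least $2/3$. Given that event, $X_{\tau(t)}=x$ has probability at least $2/3-\Lambda w$, which is positive for small $w_0$. So $E\pi_{\tau_j}(x)>0$ for some $j$. For every bounded $\tilde g$, A2 then gives
$$
K\tilde g(x)=\frac{E[\tilde g(V_j)\,\pi_{\tau_j}(x)]}{E\,\pi_{\tau_j}(x)}=K'\tilde g(x).\qquad∎
$$

If $L_a$ describes physiology under treatment $a$ however that treatment came to be chosen, Theorem 4 identifies the outcome distribution under any specified testing and treatment strategy. It does so although the confounder $X_t$ is never observed exactly.

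## 5 Discussion

### 5.1 What changes for EHR studies

Studies of repeated measurements should report the expected wait for the next test within strata of recorded history. It is the only feature of ordering that enters Theorem 1 and the identification guarantees of Theorems 2 and 3.

Sensitivity analysis can then be expressed through the speed of physiology. Given a bound $\Lambda$, Eqs. (4) and (13) give a bias bound that holds for every non-anticipating clinician. No parameter has to describe how strongly unrecorded signs influence ordering.

Cross-site comparisons should use the reconstructed routine-measurement distributions. Above the critical rate, these separate differences in case mix, dynamics and outcome mechanism from differences in ordering.

### 5.2 Relation to the cross-sectional limit

These results are consistent with [1]. Theorem 2 confirms that with an unrestricted latent state space, point identification fails at every finite testing rate. It also shows how small that failure becomes. In Corollary 1, the separating assay rules out latent coordinates that affect the outcome but leave no trace in any result. Without that condition, Theorem 3 still identifies the distributions that any routine schedule of the same assay would reveal.

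## 6 Limitations

The assumptions on physiology are substantive. The state must be Markov and time-homogeneous relative to everything the clinician knows. Any warning sign that predicts future change therefore belongs in the state and counts toward $\Lambda$ or $S$. Lemma 3 shows that the record cannot by itself certify these bounds. Correlated assay errors must also be absorbed into the state.

Exact identification uses records followed until death or indefinitely. Finite follow-up adds the exponentially decaying term in (4). Informative loss to follow-up violates A3 and is not covered.

The thresholds $1/12$ and $1$, and the two exponents in (11), match only up to absolute constants. The optimal constants remain open. The concealing constructions use weak assays, so a particular strong assay may need fewer tests. The threshold in Theorem 4 depends on assay separation and positivity, and we do not claim that it is sharp. For diffusions we prove the bias bound (14) but not exact identification. We have not evaluated the estimators on clinical data.

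## 7 Conclusion

A clinician may see the patient's true state and choose every test accordingly, yet cannot select on what has not happened. For Markov physiology this limits the ambiguity in the record to an amount exponentially small in the number of tests per physiological event. For finite state spaces, the ambiguity vanishes once the testing rate exceeds a constant multiple of the total transition rate. With a separating assay, physiology, ordering rates and biological invariance are then identified from observational data alone.
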